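\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\title[A Sharp Threshold for a Neural Network]{A Sharp Threshold for a Neural Network on Isotropic Gaussian Inverse Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known convergence theorems for the Dey--Reich neural network require the projection onto the constraint set to depend on the state with a small Lipschitz constant. We determine what replaces this condition in a random model of large dimension $n$. The governing mapping is $f(x)=\beta x$ and the constraint mapping is $K\circ H$. Here $H$ is an isotropic Gaussian polynomial mapping, and $K$ is any set-valued mapping with nonempty values, a closed convex graph and a Lipschitz distance to the origin. We give an explicit critical modulus $\beta_c$. For normalized data and $\beta$ bounded away from $\beta_c$, the following holds with probability tending to one. If $\beta>\beta_c$, the discretized network, started at the origin with parameter $\alpha\ge\beta$ and step $1/\alpha$, reaches any fixed residual $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. The projections need not be Lipschitz in the state. If $\beta<\beta_c$, its iterates grow at least exponentially for $cn$ steps, and no algorithm using $cn$ values of $H$ finds even an approximately feasible point. When the projections are Lipschitz, with a constant of any size, the continuous network has the same threshold on bounded time intervals. For moving boxes and $\beta>\beta_c$, both versions converge exponentially, for all time, to an exact solution.
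\end{abstract}

\maketitle

%=====================================================================
\section{Introduction}\label{Sec:1}

We work in $\R^n$ with its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $P_\Omega$ for the nearest point projection onto a closed convex set $\Omega$. Let $f:\R^n\to\R^n$, and let $\Phi:\R^n\to2^{\R^n}$ have nonempty, closed and convex values. The \emph{inverse quasi-variational inequality problem} (IQVIP) asks for a point $x^*$ with
\begin{equation}\label{IQVIP}
f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle x^*,y-f(x^*)\rangle\ge0\quad\forall y\in\Phi(x^*).
\end{equation}
The case of a constant $\Phi$ goes back to He et al.\ \cite{HHL}, and Aussel et al.\ \cite{AGM} applied the general problem to road pricing. In such applications the data form a black box: one chooses a control $x$ and observes the response, but has no formula for it.

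Extending a model of Zou et al.\ \cite{Zou}, Dey and Reich \cite{DR} proposed to solve \eqref{IQVIP} by the neural network
\begin{equation}\label{NN}
\dot x=\lambda(t)S(x),\qquad S(x):=P_{\Phi(x)}(f(x)-\alpha x)-f(x),
\end{equation}
where $\alpha>0$ and $\lambda$ is positive and continuous, and by its discretization
\begin{equation}\label{DNN}
x_{j+1}=x_j+\lambda_jS(x_j).
\end{equation}
For a Lipschitz and $\beta$-strongly monotone $f$, they proved the stability of \eqref{NN} under hypotheses which imply
\begin{equation}\label{small}
\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le\kappa\|x-y\|\quad\forall x,y,z\in\R^n,\qquad\kappa<\beta .
\end{equation}
They proved the convergence of \eqref{DNN} for moving sets $\Phi(x)=s(x)+\Omega$, and asked about more general set-valued mappings. Trinh and Vuong \cite{TV} removed the moving set structure while keeping the Lipschitz condition on the projections. Finite-time, second-order and inertial variants followed \cite{TH,HTV,Tran}. As far as we know, all the convergence theorems in this line of work need \eqref{small}.

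Condition \eqref{small} guards against the worst direction and the worst set of active constraints at the same time. It can fail for every finite $\kappa$ even when $\Phi(x)$ is the intersection of a fixed set and a moving set. This leaves two basic questions. How strongly may the constraints of a typical large problem depend on the state before the network stops working? Would another black-box method do better?

We answer both questions for the isotropic model
\begin{equation}\label{model}
f(x)=\beta x,\qquad\Phi(x)=K(H(x)).
\end{equation}
Here $H$ is a Gaussian polynomial mapping, linear or not, whose law is invariant under rotations. The deterministic mapping $K$ has nonempty values and a closed convex graph, and $h\mapsto\dist(0,K(h))$ is Lipschitz. Thus $\Phi(x)$ can be described by any number of constraints $g_i(H(x),y)\le0$ with jointly convex functions $g_i$. The answer depends on a single number, the \emph{critical modulus}
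\begin{equation}\label{betac}
\beta_c:=\inf_{x\ne0}\frac{\big(\E\dist(0,\Phi(x))^2\big)^{1/2}}{\|x\|}.
\end{equation}
Under the normalization of Section \ref{Sec:2}, with $\beta$ bounded away from $\beta_c$, and with high probability as $n\to\infty$, we prove the following.

\begin{itemize}
\item If $\alpha\ge\beta>\beta_c$ and $\lambda_j\le1/\alpha$, the residual of \eqref{DNN}, started at the origin, decays at the exponential rate $(\beta-\beta_c)/2$ in the time $\sum\lambda_j$. It does so down to a level which tends to zero if the number of steps is $o(n/\log n)$ (Theorem \ref{T:conv}). Neither part of \eqref{small} is assumed.
\item If $\beta<\beta_c$ and $\lambda_j\le1/\beta$, the iterates from the origin grow at least exponentially during $cn$ steps (Theorem \ref{T:div}). Moreover, every algorithm that uses at most $cn$ values of $H$ stays a fixed distance away from feasibility (Theorem \ref{T:lower}).
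\item If the projection onto $K(h)$ is Lipschitz in $h$, with a constant of any size, then \eqref{NN} has the same threshold on bounded time intervals (Theorem \ref{T:flow}).
\item If $\Phi(x)=H(x)+\Omega$ for a box $\Omega$ and $\alpha\ge\beta>\beta_c$, then \eqref{NN}, started at the origin, converges exponentially to an exact solution. So does \eqref{DNN} when its steps are at most $1/\alpha$ and bounded below (Theorem \ref{T:exact}).
\end{itemize}
In this model, then, no use of inertia, extrapolation or adaptive steps can lower the threshold of the plain scheme \eqref{DNN}. The ratio $\kappa/\beta_c$ can be arbitrarily large, or infinite.

Let us describe the closest work on random problems. In random recurrent networks, the loss of a stable equilibrium usually leads to bounded chaos \cite{SCS}. Equilibria of Gaussian vector fields were counted in \cite{FK}. For a linear $H$ and a translated orthant, \eqref{IQVIP} is a random linear complementarity problem. Our value $1/\sqrt2$ in Example \ref{E:1} agrees with the threshold predicted in the physics literature \cite{KS,Bunin}, whereas the rigorous existence and stability results of \cite{CMN} concern the monotone range. For linear moving sets, \eqref{betac} is the expression used to compute statistical dimensions in \cite{ALMT}. State evolution \cite{BMN} describes a fixed number of steps of Gaussian iterations with Lipschitz nonlinearities. Lower bounds for first-order estimation methods appear in \cite{CMW}, and lower bounds of order $n$ for linear systems without access to the transpose appear in \cite{DEM}.

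Our probabilistic tools are classical: Gaussian conditioning as in \cite{Bolt}, and Milman's net argument \cite{Mil}. The main step is geometric and uses no contraction estimate. The projection confines the iterates, asymptotically, to a ball. The convexity of the graph of $K$ keeps all their convex combinations outside the interior of the same ball. The parallelogram law then forces the iterates together. This last step is familiar from the theory of minimal displacement vectors \cite{Pazy}.

The plan is as follows. Section \ref{Sec:2} sets out the model and the Gaussian estimates. Section \ref{Sec:3} studies $\beta_c$ and proves the lower bound. Sections \ref{Sec:4} and \ref{Sec:5} treat the discrete and the continuous network. Section \ref{Sec:6} proves exact convergence for moving boxes. Section \ref{Sec:7} contains examples, and Section \ref{Sec:8} concludes.

%=====================================================================
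\section{Preliminaries}\label{Sec:2}

Fix a polynomial $\xi(t)=\sum_{p=0}^d\xi_pt^p$ of degree $d\ge1$ with nonnegative coefficients, and let $m\ge n$. The mapping $H:\R^n\to\R^m$ has independent centered Gaussian coordinates with
\[
\E H_i(x)H_i(y)=\xi(\langle x,y\rangle)/m .
\]
We realize it as $H=W\circ\phi$, where
\[
\phi(x):=\big(\sqrt{\xi_p}\,x^{\otimes p}\big)_{p=0}^d\in\mathcal X:=\bigoplus_{p=0}^d(\R^n)^{\otimes p}
\]
and $W:\mathcal X\to\R^m$ is a matrix with independent $N(0,1/m)$ entries. Note that $\langle\phi(x),\phi(y)\rangle=\xi(\langle x,y\rangle)$. For $\xi(t)=t$, the mapping $H$ is a Gaussian matrix.

Let $Z\in\R^m$ have independent $N(0,1/m)$ coordinates. Given $K:\R^m\to2^{\R^n}$, put
\begin{gather*}
D(h):=\dist(0,K(h)),\qquad F(s):=\big(\E D(sZ)^2\big)^{1/2},\\
\sigma(r):=\sqrt{\xi(r^2)},\qquad R(r):=F(\sigma(r)).
\end{gather*}
Then $\beta_c=\inf_{r>0}R(r)/r$. Throughout the paper, $f$ and $\Phi$ are given by \eqref{model} with $\beta>0$, and we assume the following for some $\ell>0$ and $M>1$.
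\begin{itemize}
\item[(A1)] $K$ has nonempty values and a closed convex graph.
\item[(A2)] $D$ is $\ell$-Lipschitz.
\item[(A3)] $1/M\le R(0)\le M$.
\end{itemize}
Assumption (A2) holds if $K$ is $\ell$-Lipschitz in the Hausdorff metric. Assumption (A3) says that the constraints are violated at the origin by an amount of order one. The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $\xi,\ell,\alpha,\beta$ and $M$, and not otherwise on $K$, $m$ or $n$.

By (A1), $D$ is convex. Hence $F$ is convex, even and $\ell$-Lipschitz, and so it is nondecreasing on $[0,\infty)$. The function $\sigma(r)=\|(\sqrt{\xi_p}\,r^p)_p\|$ is convex and increasing on $[0,\infty)$. Therefore $R$ is convex and nondecreasing there.

By the variational characterization of the projection, $x$ solves \eqref{IQVIP} if and only if its \emph{residual}
\[
\res(x):=\|P_{\Phi(x)}(0)-\beta x\|
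\]
vanishes. Clearly $\dist(f(x),\Phi(x))\le\res(x)$. The point $y=P_{\Phi(x)}(0)$ satisfies $y=P_{\Phi(x)}(-ty)$ for all $t\ge0$. Taking $t=\alpha/\beta-1$ and using nonexpansivity, we get
\begin{equation}\label{Sres}
\|S(x)\|\le(\alpha/\beta)\res(x)\qquad\text{if }\alpha\ge\beta .
\end{equation}

\begin{lemma}[{see \cite{BLM,DS}}]\label{L:gauss}
Let $G$ be an $a\times b$ matrix with independent $N(0,1/m)$ entries, and let $t>0$.
\begin{itemize}
\item[(i)] If $g$ is an $L$-Lipschitz real function of the entries, then $\operatorname{Var}g\le L^2/m$ and $\mathbb P(|g-\E g|>Lt)\le2e^{-mt^2/2}$.
\item[(ii)] $\mathbb P\big(\|G\|>\sqrt{a/m}+\sqrt{b/m}+t\big)\le e^{-mt^2/2}$.
\end{itemize}
\end{lemma}

We also use the fact that the unit sphere of $\R^k$ has a $\delta$-net with at most $(1+2/\delta)^k$ points.

\begin{lemma}\label{L:smooth}
With probability at least $1-Ce^{-n}$, the mapping $H$ and its first two derivatives are bounded in norm by $C(1+\|x\|)^d$ at every $x$.
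\end{lemma}

\begin{proof}
At fixed unit vectors, the multilinear form $\langle y,W(x_1\otimes\dots\otimes x_p)\rangle$ has the law $N(0,1/m)$. Its norm is at most twice its maximum modulus on a product of $\frac1{2p+2}$-nets, and this product has at most $(4p+5)^{(p+1)m}$ points. By a union bound, all these forms, $0\le p\le d$, have norm at most $C$ with the stated probability. The assertion follows.
\end{proof}

\begin{definition}
A \emph{$k$-query procedure} chooses $w_1,\dots,w_k\in\mathcal X$, where each $w_j$ is a Borel function of $Ww_1,\dots,Ww_{j-1}$. It is a \emph{black-box algorithm} if each $w_j$ has the form $\phi(x)$ for a \emph{query point} $x\in\R^n$.
\end{definition}

Thus a black-box algorithm knows $K$, $\xi$ and $\beta$. At a query point $x$ it learns $H(x)$, and with it the whole set $\Phi(x)$. Its output is counted as its last query point. Randomized algorithms are covered by conditioning on their random seed. The scheme \eqref{DNN}, with a deterministic initial point and deterministic steps, is a black-box algorithm.

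Given a procedure with $k\le n$, apply the Gram--Schmidt process to the $w_j$. Whenever $w_j$ lies in the span already constructed, insert a new orthogonal unit vector by a fixed Borel rule. We obtain orthonormal vectors $q_1,\dots,q_k$, where $q_j$ is a function of $Wq_1,\dots,Wq_{j-1}$. Let $Q=[q_1,\dots,q_k]$. The range $E$ of $Q$ contains all the $w_j$, and we call it the \emph{explored subspace}.

\begin{lemma}\label{L:adapt}
The $m\times k$ matrix $G:=WQ$ has independent $N(0,1/m)$ entries.
\end{lemma}

\begin{proof}
Condition on $Wq_1,\dots,Wq_j$, which fixes $q_1,\dots,q_{j+1}$. Assume that the restriction of $W$ to $\{q_1,\dots,q_j\}^\perp$ then has independent $N(0,1/m)$ entries, as is the case for $j=0$. By rotational invariance, $Wq_{j+1}$ and the restriction of $W$ to $\{q_1,\dots,q_{j+1}\}^\perp$ are conditionally independent and have such entries too. The lemma follows by induction.
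\end{proof}

The next lemma says that $D\circ W$ is almost radial on the explored subspace, at all scales at once. For $0<\eta\le1$, set
\[
\mathsf p(k,\eta):=(25/\eta)^{k+1}e^{-n\eta^2/32}.
\]

\begin{lemma}\label{L:radial}
For every $k$-query procedure with $k\le n$, with probability at least $1-\mathsf p(k,\eta)$,
\begin{equation}\label{radial}
\big|D(Ww)-F(\|w\|)\big|\le\eta\ell\|w\|\qquad\forall w\in E .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\mathsf p(k,\eta)<1$, so that $m^{-1/2}\le\eta/4$. The functions
\[
\psi_s(h):=\frac{D(sh)-D(0)}{s}
\]
are $\ell$-Lipschitz in $h$, vanish at $h=0$, and are nondecreasing in $s>0$ by convexity. Extend them to $s\in[0,\infty]$ by taking limits. The mean $\bar\psi(s):=\E\psi_s(Z)$ is continuous and nondecreasing, with values in $[0,\ell]$. Choose a grid of at most $6/\eta$ values of $s$, including $0$ and $\infty$, along which the increments of $\bar\psi$ are at most $\eta\ell/4$. Choose also an $\eta/12$-net of the unit sphere of $\R^k$ with at most $(25/\eta)^k$ points.

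By Lemmas \ref{L:gauss} and \ref{L:adapt}, outside an event of probability at most
\[
e^{-n/2}+(12/\eta)(25/\eta)^ke^{-n\eta^2/32}\le\mathsf p(k,\eta),
\]
we have $\|G\|\le3$ and $|\psi_s(Gu)-\bar\psi(s)|\le\eta\ell/4$ for all $s$ in the grid and $u$ in the net. Lipschitz continuity in $u$ and monotonicity in $s$ give the bound $3\eta\ell/4$ for all unit vectors $u$ and all $s$. That is,
\[
|D(sGu)-\E D(sZ)|\le\tfrac34\eta\ell s .
\]
Finally, the variance bound gives $0\le F(s)-\E D(sZ)\le\ell s/\sqrt m\le\eta\ell s/4$. Every $w\in E$ has the form $sQu$, so \eqref{radial} follows.
\end{proof}

%=====================================================================
\section{The critical modulus}\label{Sec:3}

Above the critical modulus there is a distinguished radius. Given a deterministic initial point $x_0$, define
\[
\beta_0:=\inf_{r>\|x_0\|}R(r)/r,\qquad\gamma:=\beta-\beta_0 .
\]

\begin{lemma}\label{L:radius}
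Assume that $\gamma>0$. Then the equation $R(r)=\beta r$ has a least positive root $r_*$, and $R(0)/\beta\le r_*\le R(0)/\gamma$. Moreover,
\begin{equation}\label{slope}
|R(r)-\beta r_*|\le\beta_0|r-r_*|\quad\text{for }0\le r\le\bar r:=\max\{\|x_0\|,(1+\gamma/\beta)r_*\}.
\end{equation}
\end{lemma}

\begin{proof}
Take $r'>\|x_0\|$ with $b:=R(r')/r'<\beta$. Since $R(0)>0$, the least root $r_*$ exists and $r_*<r'$. From $\beta r_*=R(r_*)\le br'$ we get $r'\ge\beta r_*/b\ge(2-b/\beta)r_*$. The chord of $R$ over $[r_*,r']$ has slope $(br'-\beta r_*)/(r'-r_*)\le b$. By convexity and monotonicity, every chord between $r_*$ and another point of $[0,r']$ has its slope in $[0,b]$. Letting $b\to\beta_0$ proves \eqref{slope}. The case $r=0$ reads $0\le\beta r_*-R(0)\le\beta_0r_*$, which gives the bounds on $r_*$.
\end{proof}

If $\beta>\beta_c$ and $\|x_0\|\le r_*$, then $\beta_0=\beta_c$, because $R(r)\ge\beta r$ on $[0,r_*]$. Our convergence results use the hypothesis
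\begin{equation}\label{above}
\alpha\ge\beta,\qquad\|x_0\|\le M,\qquad\gamma\ge1/M .
\end{equation}
For $x_0=0$ it reduces to $\alpha\ge\beta\ge\beta_c+1/M$. Under \eqref{above} we have $c\le r_*\le\bar r\le C$.

Below the critical modulus, feasibility itself is out of reach.

\begin{theorem}\label{T:lower}
Assume {\rm(A1)--(A3)} and $\beta\le\beta_c-1/M$, and put $\vartheta:=\frac12(1-\beta/\beta_c)$. For every black-box algorithm with at most $cn$ queries, with probability at least $1-Ce^{-cn}$, all its query points $x$ satisfy
\[
\dist(f(x),\Phi(x))\ge\vartheta\max\{R(0),\beta_c\|x\|\}.
\]
\end{theorem}

\begin{proof}
Let $s_1:=\sigma(2M^2)$. Then $F(s_1)\ge2M^2\beta_c\ge2M$, while $F(0)\le R(0)\le M$. By convexity, $F(s)\ge Ms/s_1$ for $s\ge s_1$. For $\sigma(0)\le s\le s_1$ we have $F(s)\ge R(0)\ge1/M$. Hence $F(s)\ge s/(Ms_1)$ for all $s\ge\sigma(0)$.

Since $\vartheta\ge c$, we can fix a constant $\eta\in(0,1]$ with $\eta\ell Ms_1\le\vartheta$. If $k\le cn$ with $c$ small enough, then $\mathsf p(k,\eta)\le Ce^{-cn}$. On the event \eqref{radial},
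\begin{equation}\label{lowerD}
D(Ww)\ge(1-\vartheta)F(\|w\|)\qquad\forall w\in E\text{ with }\|w\|\ge\sigma(0).
\end{equation}
At a query point $x$ we take $w=\phi(x)$ and obtain
\[
\dist(\beta x,\Phi(x))\ge D(H(x))-\beta\|x\|\ge\Big(1-\vartheta-\frac\beta{\beta_c}\Big)R(\|x\|)=\vartheta R(\|x\|).
\]
It remains to note that $R(r)\ge\max\{R(0),\beta_cr\}$.
\end{proof}

\begin{remark}
The theorem does not say that solutions fail to exist, and the order $n$ cannot be improved in general. Take $m=n$, $\xi(t)=t$ and $K(h)=\{b+h\}$ with $\|b\|=1$. Then $\beta_c=1$. For every $\beta$, problem \eqref{IQVIP} is an almost surely solvable linear system, and $n$ queries reveal its matrix.
\end{remark}

%=====================================================================
\section{Discretization of the network}\label{Sec:4}

In our model the scheme \eqref{DNN} reads
\begin{equation}\label{scheme}
x_{j+1}=(1-\lambda_j\beta)x_j+\lambda_jy_j,\qquad y_j:=P_{\Phi(x_j)}((\beta-\alpha)x_j).
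\end{equation}
Put $\Lambda_j:=\sum_{i<j}\lambda_i$. For a probability vector $\nu$, write
\[
x_\nu:=\sum\nu_ix_i,\qquad y_\nu:=\sum\nu_iy_i,\qquad\phi_\nu:=\sum\nu_i\phi(x_i).
\]
Each pair $(W\phi(x_i),y_i)$ belongs to the graph of $K$. By (A1), $y_\nu\in K(W\phi_\nu)$, and so
\begin{equation}\label{hull}
\|y_\nu\|\ge D(W\phi_\nu).
\end{equation}
The vector $\phi_\nu$ need not have the form $\phi(x)$. It does lie in the explored subspace, where \eqref{radial} applies. The following lemma carries lower bounds from the $y_i$ back to the $x_i$.

\begin{lemma}\label{L:comp}
Let $0<\lambda_j\le1/\beta$ and $a,b\in\R$, and define
\[
\rho_0:=-\|x_0\|,\qquad\rho_{j+1}:=(1-\lambda_j\beta)\rho_j+\lambda_j(a+b\rho_j).
\]
Write $\rho_\nu:=\sum\nu_i\rho_i$, and consider the statements
\begin{itemize}
\item[$(\mathrm X_N)$] $\|x_\nu\|\ge\rho_\nu$ for all probability vectors $\nu$ on $\{0,\dots,N\}$;
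\item[$(\mathrm Y_N)$] $\|y_\nu\|\ge a+b\rho_\nu$ for all probability vectors $\nu$ on $\{0,\dots,N\}$.
\end{itemize}
Then $(\mathrm X_0)$ holds, and $(\mathrm Y_N)$ implies $(\mathrm X_{N+1})$.
\end{lemma}

\begin{proof}
The first assertion is clear. Unrolling the two recursions gives
\[
x_j=\pi_jx_0+\sum_{i<j}\pi_{ji}y_i,\qquad\rho_j=\pi_j\rho_0+\sum_{i<j}\pi_{ji}(a+b\rho_i),
\]
with the same nonnegative coefficients. Given $\nu$ on $\{0,\dots,N+1\}$, put $\pi=\sum_j\nu_j\pi_j$ and $\mu_i=\sum_{j>i}\nu_j\pi_{ji}$ for $i\le N$. By $(\mathrm Y_N)$ and homogeneity,
\[
\|x_\nu\|\ge\Big\|\sum\mu_iy_i\Big\|-\pi\|x_0\|\ge\sum\mu_i(a+b\rho_i)+\pi\rho_0=\rho_\nu .\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{T:conv}
Assume {\rm(A1)--(A3)} and \eqref{above}. Let $0<\lambda_j\le1/\alpha$, $k\le n$ and $0<\eta\le c$. With probability at least $1-\mathsf p(k,\eta)$, the sequence generated by \eqref{DNN} satisfies
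\begin{equation}\label{main}
\res(x_i)+\|x_i-x_j\|+\big|\|x_i\|-r_*\big|\le C\big(e^{-\gamma\Lambda_i/2}+\sqrt\eta\big)
\end{equation}
for all $0\le i\le j<k$. If $\|x_0\|\le r_*$, then $\gamma=\beta-\beta_c$.
\end{theorem}

\begin{proof}
We work on the event \eqref{radial} for the queries $\phi(x_0),\dots,\phi(x_{k-1})$. In Steps 1--3 we estimate $x_0,\dots,x_k$. There we allow the parameter $\alpha=\alpha_j$ to vary with $j$, subject to $\alpha_j\ge\beta$ and $\lambda_j\alpha_j\le1$. Put $\varepsilon:=\eta\ell\sigma(\bar r)/\gamma$. Since $\eta\le c$, we may assume that
\[
\varepsilon\le r_*\min\{\gamma/\beta,1/(2d)\}.
\]

\emph{Step 1: an upper bound for the iterates.} We have
\[
x_{j+1}=(1-\lambda_j\alpha_j)x_j+\lambda_j\big(y_j+(\alpha_j-\beta)x_j\big)
\]
and
\[
\|y_j+(\alpha_j-\beta)x_j\|=\dist\big((\beta-\alpha_j)x_j,\Phi(x_j)\big)\le(\alpha_j-\beta)\|x_j\|+D(H(x_j)).
\]
Therefore $\|x_{j+1}\|\le(1-\lambda_j\beta)\|x_j\|+\lambda_jD(H(x_j))$. Let $u_j:=(\|x_j\|-r_*)_+$. As long as $\|x_j\|\le\bar r$, inequalities \eqref{radial} and \eqref{slope} give $D(H(x_j))\le\beta r_*+\beta_0u_j+\gamma\varepsilon$, and hence
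\[
u_{j+1}\le(1-\lambda_j\gamma)u_j+\lambda_j\gamma\varepsilon .
\]
Both $u_0$ and $\varepsilon$ are at most $\bar r-r_*$. By induction,
\begin{equation}\label{upper}
\|x_j\|\le\bar r\quad\text{and}\quad\|x_j\|\le r_*+\varepsilon+\bar re^{-\gamma\Lambda_j}\qquad(0\le j\le k).
\end{equation}

Let $j_0$ be the first index with $\bar re^{-\gamma\Lambda_{j_0}}\le r_*/(2d)$. If $i<j_0$, or if there is no such index, then $e^{-\gamma\Lambda_i}\ge c$. In that case the bounds on the last two terms of \eqref{main} follow from the boundedness of the iterates. So we may restrict attention to indices $j\ge j_0$. For them $\|x_j\|\le(1+1/d)r_*$. Also $e^{\gamma\Lambda_{j_0}}\le C$, because $\gamma\lambda_j\le1$.

\emph{Step 2: a lower bound for their convex combinations.} For $0\le p\le d$,
\begin{equation}\label{bern}
t^p\ge1+p(t-1)\qquad\forall t\ge-1-1/d .
\end{equation}
This follows from convexity if $p$ is even or $p=1$, and it is Bernoulli's inequality if $t\ge-1$. In the remaining case, $t^p\ge-e\ge1-2p\ge1+p(t-1)$.

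Let $\nu$ be a probability vector on $\{j_0,\dots,k-1\}$, and let $v$ be a unit vector with $\langle x_\nu,v\rangle=\|x_\nu\|$. Applying \eqref{bern} with $t=\langle x_i,v\rangle/r_*$, we find that
\begin{align*}
\sigma(r_*)\|\phi_\nu\|&\ge\langle\phi_\nu,\phi(r_*v)\rangle=\sum\nu_i\,\xi(r_*\langle x_i,v\rangle)\\
&\ge\xi(r_*^2)+r_*\xi'(r_*^2)(\|x_\nu\|-r_*).
\end{align*}
In other words, $\|\phi_\nu\|\ge\sigma(r_*)+\sigma'(r_*)(\|x_\nu\|-r_*)$. The convex function $F$ lies above its left tangent at $\sigma(r_*)$, and that tangent has a nonnegative slope. Hence
\[
F(\|\phi_\nu\|)\ge\beta r_*+b(\|x_\nu\|-r_*),
\]
where $b$ is the left derivative of $R$ at $r_*$. By \eqref{slope}, $0\le b\le\beta_0$. Since $\|\phi_\nu\|\le\sigma(\bar r)$, it follows from \eqref{hull} and \eqref{radial} that
\[
\|y_\nu\|\ge a+b\|x_\nu\|,\qquad a:=(\beta-b)r_*-\gamma\varepsilon .
\]

Apply Lemma \ref{L:comp} to the sequence restarted at $j_0$. The last inequality shows that $(\mathrm X_N)$ implies $(\mathrm Y_N)$. By induction, $\|x_\nu\|\ge\rho_\nu$ for every probability vector $\nu$ on $\{j_0,\dots,k\}$. Furthermore, $0\le r_*-\rho_{j_0}\le3r_*$ and
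\[
r_*-\rho_{j+1}=\big(1-\lambda_j(\beta-b)\big)(r_*-\rho_j)+\lambda_j\gamma\varepsilon .
\]
As $\beta-b\ge\gamma$, we conclude that
\begin{equation}\label{lower}
r_*-\rho_j\le\varepsilon+3r_*e^{-\gamma(\Lambda_j-\Lambda_{j_0})}\le\varepsilon+Ce^{-\gamma\Lambda_j}.
\end{equation}

\emph{Step 3: the two bounds meet.} Let $j_0\le i\le j\le k$ and $\delta:=\varepsilon+Ce^{-\gamma\Lambda_i}$. By \eqref{upper} and \eqref{lower},
\[
\max\{\|x_i\|,\|x_j\|\}\le r_*+\delta,\qquad\|x_i+x_j\|\ge2(r_*-\delta).
\]
The case $j=i$ gives $|\|x_i\|-r_*|\le\delta$. The parallelogram law gives
\[
\|x_i-x_j\|^2\le4(r_*+\delta)^2-4(r_*-\delta)_+^2\le C\delta .
\]
Since $\delta\le C$, this bounds the last two terms in \eqref{main}.

\emph{Step 4: the residual.} Fix $i<k$. Stop the scheme at $x_i$ and take one more step, with $\alpha_i=\beta$ and $\lambda_i=1/\beta$. The new point is $P_{\Phi(x_i)}(0)/\beta$. For this modified sequence, Steps 1--3 use \eqref{radial} only on the span of $\phi(x_0),\dots,\phi(x_i)$, so they apply on the same event. They bound the length of the last step, which equals $\res(x_i)/\beta$.
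\end{proof}

\begin{remark}
Take $\lambda_j=1/\alpha$. For a fixed small $\varepsilon$, the choice $\eta=c\varepsilon^2$ shows that the residual falls below $\varepsilon$ after $O(\log(1/\varepsilon))$ steps. It then stays there for a number of steps proportional to $n$, with probability exponentially close to one. Taking $k$ and $\eta\sqrt n$ to be suitable multiples of $\log n$, we obtain the residual $O(n^{-1/4}\sqrt{\log n})$ after $O(\log n)$ steps, with probability at least $1-1/n$ for large $n$.
\end{remark}

On the other side of the threshold, the same lemma shows that the iterates escape.

\begin{theorem}\label{T:div}
Assume {\rm(A1)--(A3)} and $\beta\le\beta_c-1/M$. Let $\alpha>0$, $0<\lambda_j\le1/\beta$ and $x_0=0$. With probability at least $1-Ce^{-cn}$, the sequence generated by \eqref{DNN} satisfies
\[
\|x_j\|\ge\frac{R(0)}{\beta_c}\bigg(\prod_{i<j}\Big(1+\frac{\beta_c-\beta}4\lambda_i\Big)-1\bigg)\qquad\forall j\le cn .
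\]
\end{theorem}

\begin{proof}
We work on the event \eqref{lowerD}. Put
\[
a:=\vartheta R(0)/2,\qquad b:=(1-3\vartheta/2)\beta_c=\beta+(\beta_c-\beta)/4 .
\]
Then $(1-\vartheta)R(r)\ge a+br$ for $r\ge0$. The number $\rho_j$ of Lemma \ref{L:comp} is the right-hand side of the asserted inequality, and $\rho_j\ge0$. It therefore suffices to show that $(\mathrm X_N)$ implies $(\mathrm Y_N)$.

Statement $(\mathrm X_N)$ says that
\[
\min_\nu\max_{\|v\|\le1}\sum\nu_i(\langle x_i,v\rangle-\rho_i)\ge0 .
\]
By the minimax theorem, there is a single $v$ with $\|v\|\le1$ and $\langle x_i,v\rangle\ge\rho_i\ge0$ for all $i\le N$. Consequently, for every $\nu$ and $p$,
\[
\Big\|\sum\nu_ix_i^{\otimes p}\Big\|\ge\sum\nu_i\langle x_i,v\rangle^p\ge\rho_\nu^p .
\]
Thus $\|\phi_\nu\|\ge\sigma(\rho_\nu)$. By \eqref{hull} and \eqref{lowerD}, $\|y_\nu\|\ge(1-\vartheta)R(\rho_\nu)\ge a+b\rho_\nu$.
\end{proof}

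%=====================================================================
\section{Stability analysis}\label{Sec:5}

To make the differential equation \eqref{NN} well posed, we strengthen (A2) in this section to
\begin{equation}\label{projlip}
\|P_{K(h)}(z)-P_{K(h')}(z)\|\le\ell\|h-h'\|\qquad\forall h,h'\in\R^m,\ z\in\R^n .
\end{equation}
This plays the same role as the hypothesis of \cite[Theorem 4.1]{DR}. No relation between $\ell$ and $\beta$ is imposed. Put $\Lambda(t):=\int_0^t\lambda(s)\,ds$.

\begin{theorem}\label{T:flow}
Assume {\rm(A1)}, {\rm(A3)} and \eqref{projlip}, and let $x(t)$ be the trajectory of \eqref{NN} with $x(0)=x_0$.
\begin{itemize}
\item[(i)] Assume \eqref{above} and let $T,\varepsilon>0$. With probability at least $1-C'e^{-c'n}$, the trajectory exists as long as $\Lambda(t)\le T$, and for $s\le t$ in this range,
\[
\res(x(s))+\|x(s)-x(t)\|+\big|\|x(s)\|-r_*\big|\le Ce^{-\gamma\Lambda(s)/2}+\varepsilon .
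\]
\item[(ii)] Assume that $\beta\le\beta_c-1/M$, $x_0=0$ and $\Lambda(t)\to\infty$, and let $\rho>0$. With probability at least $1-C'e^{-c'n}$, the trajectory leaves the ball $\{\|x\|\le\rho\}$ at a time $t$ with $\Lambda(t)\le C\log(2+\rho)$.
\end{itemize}
The constants $C',c'>0$ may also depend on $T$ and $\varepsilon$ in {\rm(i)}, and on $\rho$ in {\rm(ii)}.
\end{theorem}

\begin{proof}
After a change of time we may take $\lambda\equiv1$. Work on the event of Lemma \ref{L:smooth}. By \eqref{projlip} and (A3), both $S$ and $\res$ are bounded and Lipschitz on each ball about the origin, with constants which do not depend on the dimension. We use the usual error estimate for Euler's method with step $T/k$. If either the trajectory or the Euler polygon stays in a given ball on $[0,T]$, then for large $k$ both are defined on $[0,T]$ and differ by at most $C'/k$. The required size of $k$ does not depend on $n$.

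In case (i), the Euler polygon is bounded by Theorem \ref{T:conv}. We choose $\eta$ small and $k$ large, and transfer \eqref{main} to the trajectory.

In case (ii), note that $\beta_c\le R(1)\le M+\ell\sigma(1)$. By Theorem \ref{T:div}, the endpoint of the polygon has norm at least $c\big((1+T/(4Mk))^k-1\big)$. This exceeds $\rho+1$ if $T=C\log(2+\rho)$ and $k$ is large. Hence the trajectory cannot stay in the ball on $[0,T]$.
\end{proof}

%=====================================================================
\section{Existence of a solution and exact convergence for moving boxes}\label{Sec:6}

We now consider moving boxes, the constraints used in the road pricing examples of \cite{TV,HTV}. Here we can remove both the error term and the restriction on time. The mapping $H$ may still be nonlinear.

\begin{theorem}\label{T:exact}
Let $m=n$ and $\Phi(x)=H(x)+\Omega$, where $\Omega$ is a product of nonempty closed intervals, bounded or not. Assume {\rm(A3)} and \eqref{above}. Each of the following statements holds with probability at least $1-Ce^{-cn}$.
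\begin{itemize}
\item[(i)] The IQVIP \eqref{IQVIP} has a solution $x^*$ such that the trajectory of \eqref{NN} from $x_0$ satisfies $\|x(t)-x^*\|\le Ce^{-c\Lambda(t)}$ for all $t\ge0$.
\item[(ii)] For given steps $1/M\le\lambda_j\le1/\alpha$, it has a solution $x^*$ such that the sequence generated by \eqref{DNN} satisfies $\|x_j-x^*\|\le Ce^{-cj}$ for all $j\ge0$.
\end{itemize}
\end{theorem}

Here $K(h)=h+\Omega$, so (A1), (A2) and \eqref{projlip} hold with $\ell=1$. Dividing $H$, $\Omega$ and $\alpha$ by $\beta$, multiplying $\lambda$ by $\beta$ and enlarging $M$, we may assume that $\beta=1$. Write $-\Omega=\prod I_i$ and $\tau:=1/\alpha$, and put
\[
J(h):=P_{K(h)}(0)=h-P_{-\Omega}(h),\qquad A(h):=\{i:h_i\notin I_i\}.
\]
The mapping $J$ is nonexpansive. Its $i$th coordinate depends only on $h_i$, with slope $0$ inside $I_i$ and slope $1$ outside. A direct calculation gives
\begin{equation}\label{Psi}
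\Psi(x):=x+\tau S(x)=\tau J(g(x)),\qquad g(x):=(\alpha-1)x+H(x).
\end{equation}
The fixed points of $\Psi$ are the solutions of \eqref{IQVIP}.

Let $\sigma_*:=\sigma(r_*)$, $\xi_*':=\xi'(r_*^2)$ and $\omega:=\E|A(\sigma_*Z)|/n$. The first two numbers lie in $[c,C]$. Since $\nabla\|J\|^2=2J$, Gaussian integration by parts gives
\begin{equation}\label{stein}
F(\sigma_*)F'(\sigma_*)=\E\langle J(\sigma_*Z),Z\rangle=\sigma_*\omega .
\end{equation}
As $F(\sigma_*)=r_*$ and $\sigma'(r_*)=r_*\xi_*'/\sigma_*$, it follows from \eqref{slope} that
\begin{equation}\label{chi}
\chi:=\omega\xi_*'=R'(r_*)\le\theta:=1-1/M .
\end{equation}

Inequality \eqref{chi} does not make $\Psi$ a contraction in the Euclidean norm. We shall construct a suitable norm by the method of Rota and Strang \cite{RS}.

\begin{lemma}\label{L:local}
There are constants $\delta,c_1,C_1>0$ with the following property. Let $\hat x$ be the last query point of a black-box algorithm with $k$ queries. Outside an event of probability at most $C_ke^{-cn}$, the inequalities
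\begin{equation}\label{near}
\big|\|\hat x\|-r_*\big|\le\delta,\qquad\res(\hat x)\le\delta
\end{equation}
imply that there are a solution $x^*$, a norm with $\|\cdot\|\le\|\cdot\|_*\le C_1\|\cdot\|$, and a $\|\cdot\|_*$-ball $U$ about $x^*$ of radius at most one, such that $U\supset\{x:\|x-\hat x\|\le\delta\}$ and
\[
\|\Psi(x)-\Psi(x')\|_*\le(1-c_1)\|x-x'\|_*\qquad\forall x,x'\in U .
\]
Of these constants, only $C_k$ depends on $k$.
\end{lemma}

\begin{proof}
We choose constants $\eta,N,\epsilon,\varrho,\delta$ in this order, with $\delta\le\varrho\le\eta\le\min\{1,r_*/2\}$. In the deterministic estimates below, $C$ does not depend on these five constants. By enlarging $C_k$, we may assume that $n$ is large.

Let $V:=\phi'(\hat x)$, so that $H'(\hat x)=WV$. For $B\subset\{1,\dots,n\}$, let $\Pi_B$ be the coordinate projection and put
\[
L_B:=\Pi_B\big((1-\tau)I+\tau WV\big).
\]
Split $\R^n$ into $N':=\lceil2N/\eta^2\rceil$ coordinate subspaces, called blocks, each of dimension at most $\lceil n/N'\rceil$.

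\emph{Step 1: the good event.} We assume the conclusion of Lemma \ref{L:smooth} and $\|G\|\le3$. Fix a $\delta$-net of the unit sphere of $\R^k$. For $u$ in the net, put
\[
q:=Qu,\qquad z:=\sigma_*Gu=\sigma_*Wq,\qquad y:=J(z),\qquad A:=A(z).
\]
The vector $z$ has the law of $\sigma_*Z$. With probability at least $1-C'e^{-c'n}$, where $C',c'$ depend also on $\eta$ and $\epsilon$,
\begin{equation}\label{ev1}
\begin{gathered}
|A|\le(\omega+\eta^2)n,\qquad|\langle y,z\rangle-\sigma_*^2\omega|\le\eta,\\
\big|\{i:\dist(z_i,\partial I_i)\le\sigma_*\epsilon/\sqrt n\}\big|\le3\epsilon n .
\end{gathered}
\end{equation}
The first and third bounds follow from Hoeffding's inequality; each index belongs to the last set with probability at most $2\epsilon$. For the second, use \eqref{stein} and the identity $2\langle y,z\rangle=\|y+z\|^2-\|y\|^2-\|z\|^2$. Each of these three norms is a Lipschitz function of $z$ with a bounded second moment, so Lemma \ref{L:gauss}(i) applies.

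Next fix $u$, a block $\mathcal Y$, and index sets $\Delta_1,\dots,\Delta_N$ of size at most $5\epsilon n$. Put $B_j:=A\triangle\Delta_j$. Regard $q_1,\dots,q_k$ as the first $k$ queries of a longer procedure. For $j=1,\dots,N$ in turn, this procedure queries $VL_{B_{j-1}}\cdots L_{B_1}v$ for each coordinate vector $v$ of $\mathcal Y$. Each new query is determined by the previous answers. The total number of queries is at most $k+N\lceil n/N'\rceil\le\eta^2n$.

Let $E'$ be its explored subspace and $G'$ its Gaussian matrix from Lemma \ref{L:adapt}. The vector $y$ and the sets $B_j$ are functions of $G'(u,0)$, which is independent of the restriction of $G'$ to $(u,0)^\perp$. By Lemma \ref{L:gauss}(ii), except with probability $(N+1)e^{-n\eta^2/2}$,
\begin{equation}\label{ev2}
\|\Pi_{B_j}Ww\|\le\big(\sqrt{|B_j|/n}+2\eta\big)\|w\|,\qquad|\langle y,Ww\rangle|\le3\eta\|y\|\|w\|
\end{equation}
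for all $j\le N$ and all $w\in E'$ orthogonal to $q$.

We choose $\epsilon\le\eta^2/5$ so small that there are at most $e^{n\eta^2/4}$ sequences $(\Delta_j)$. Then, outside an event of probability $C_ke^{-cn}$, the bounds \eqref{ev1} and \eqref{ev2} hold for all choices of $u$, $\mathcal Y$ and $(\Delta_j)$. In particular, $\sqrt{|B_j|/n}\le\sqrt\omega+2\eta$.

\emph{Step 2: products of linearizations.} Assume \eqref{near}, and choose $u$ in the net so that $q$ is within $\delta$ of $\phi(\hat x)/\|\phi(\hat x)\|$. Then
\begin{equation}\label{approx}
\|\sigma_*q-\phi(\hat x)\|+\|z-H(\hat x)\|+\|y-\hat x\|\le C\delta .
\end{equation}
Call $B$ \emph{admissible} if $|B\triangle A|\le5\epsilon n$ and $\|y-\Pi_By\|\le\eta$. Take admissible sets $B_1,\dots,B_N$ and a vector $v_0$ in one of the blocks. Put $v_j:=L_{B_j}v_{j-1}$ and $t_j:=|\langle\hat x,v_j\rangle|$.

For $v=v_{j-1}$, the vector $Vv$ belongs to the corresponding subspace $E'$. Write $Vv=\zeta q+w$ with $w\in E'$ orthogonal to $q$. Differentiating $\langle\phi(x),\phi(x')\rangle=\xi(\langle x,x'\rangle)$ gives
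\begin{align*}
\langle\phi(\hat x),Vv\rangle&=\xi'(\|\hat x\|^2)\langle\hat x,v\rangle,\\
\|Vv\|^2&=\xi'(\|\hat x\|^2)\|v\|^2+\xi''(\|\hat x\|^2)\langle\hat x,v\rangle^2 .
\end{align*}
Hence
\[
\Big|\zeta-\frac{\xi_*'}{\sigma_*}\langle\hat x,v\rangle\Big|\le C\eta\|v\|,\qquad\|w\|\le\big(\sqrt{\xi_*'}+C\eta\big)\|v\|+Ct_{j-1}.
\]
Since $WVv=\zeta z/\sigma_*+Ww$, the bounds \eqref{ev1} and \eqref{ev2} yield
\begin{align*}
\|\Pi_{B_j}WVv\|&\le(\sqrt\chi+C\eta)\|v\|+Ct_{j-1},\\
|\langle y,WVv\rangle|&\le\chi t_{j-1}+C\eta\|v\| .
\end{align*}
By admissibility and \eqref{approx}, $\Pi_{B_j}\hat x$ is within $C\eta$ of both $\hat x$ and $y$. Also $\|WV\|\le C$. With $s:=1-\tau(1-\sqrt\theta)<1$, we therefore obtain from \eqref{chi} that
\[
\|v_j\|\le(s+C\eta)\|v_{j-1}\|+Ct_{j-1},\qquad t_j\le st_{j-1}+C\eta\|v_{j-1}\| .
\]
So each step multiplies $\|v_j\|+t_j/\sqrt\eta$ by at most $s+2C\sqrt\eta$. Fix $\eta$ so that this factor is at most $s_1:=(1+s)/2$. Summing over the blocks, we get
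\[
\|L_{B_N}\cdots L_{B_1}\|\le C\sqrt{N'/\eta}\;s_1^N .
\]
As $N'$ grows only linearly with $N$, we can fix $N$ so that the right-hand side is at most $1/2$. Define
\[
\|v\|_*:=\sup\big\{2^{j/N}\|L_{B_j}\cdots L_{B_1}v\|:\ j\ge0,\ B_1,\dots,B_j\text{ admissible}\big\}.
\]
Since $\|L_B\|\le C$, we have $\|v\|\le\|v\|_*\le C_1\|v\|$ with $C_1=2C^N$. By construction, $\|L_Bv\|_*\le2^{-1/N}\|v\|_*$ for every admissible $B$.

\emph{Step 3: the nonlinear mapping.} Let $g^0:=z+(\alpha-1)y$. Then $A(g^0)=A$ and
\[
\dist(g_i^0,\partial I_i)\ge\dist(z_i,\partial I_i)\ge|y_i| .
\]
Let $x$ and $x'$ be within Euclidean distance $\varrho$ of $\hat x$. By \eqref{approx}, both $g(x)$ and $g(x')$ are within $C\varrho$ of $g^0$. Let $\Delta$ be the set of indices $i$ for which
\[
\max\{|g_i(x)-g_i^0|,|g_i(x')-g_i^0|\}\ge\dist(z_i,\partial I_i).
\]
If $\varrho$ is small enough, then \eqref{ev1} gives
\[
|\Delta|\le3\epsilon n+C\varrho^2n/\epsilon^2\le5\epsilon n,\qquad\|\Pi_\Delta y\|\le C\varrho\le\eta .
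\]
Thus every set which agrees with $A$ outside $\Delta$ is admissible.

For $i\notin\Delta$, the numbers $g_i(x)$, $g_i(x')$ and $g_i^0$ lie in the same interval of linearity of $J_i$. For $i\in\Delta$, the difference quotient of $J_i$ lies in $[0,1]$. Therefore
\[
J(g(x))-J(g(x'))=\Theta\,(g(x)-g(x')),
\]
where $\Theta$ is a convex combination of projections $\Pi_B$ with admissible $B$. By Lemma \ref{L:smooth}, $g(x)-g(x')$ differs from $((\alpha-1)I+WV)(x-x')$ by at most $C\varrho\|x-x'\|$. Now \eqref{Psi} gives
\[
\|\Psi(x)-\Psi(x')\|_*\le(2^{-1/N}+CC_1\varrho)\|x-x'\|_*\le(1-c_1)\|x-x'\|_*,
\]
with $c_1:=(1-2^{-1/N})/2$, once $\varrho$ is small enough.

Finally, choose $\delta\le c_1\varrho/(4C_1)$. By \eqref{Sres} and \eqref{near}, $\|\Psi(\hat x)-\hat x\|_*\le c_1\varrho/4$. Hence $\Psi$ maps the closed $\|\cdot\|_*$-ball of radius $\varrho/4$ about $\hat x$ into itself. By Banach's theorem it has a fixed point $x^*$ there. The closed $\|\cdot\|_*$-ball $U$ of radius $\varrho/2$ about $x^*$ has the required properties.
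\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exact}]
In the situation of Lemma \ref{L:local}, let $x\in U$ and $0<\lambda\le1/\alpha$. Since $x+\lambda S(x)=(1-\lambda\alpha)x+\lambda\alpha\Psi(x)$,
\begin{equation}\label{step}
\|x+\lambda S(x)-x^*\|_*\le(1-c_1\alpha\lambda)\|x-x^*\|_* .
\end{equation}

For (ii), Theorem \ref{T:conv} provides a constant $k$ such that $\hat x=x_{k-1}$ satisfies \eqref{near} with probability at least $1-Ce^{-cn}$. The earlier iterates are bounded, and \eqref{step} applies to all the later ones.

For (i), we may take $\lambda\equiv1$. Let $\hat x$ be the endpoint of the Euler polygon on $[0,T]$ with $k-1$ equal steps. By Theorem \ref{T:conv} and the proof of Theorem \ref{T:flow}, we can choose the constant $T$, and then the constant $k$, so that \eqref{near} holds and $\|x(T)-\hat x\|\le\delta$, with probability at least $1-Ce^{-cn}$. Thus $x(T)\in U$. Apply \eqref{step} to the Euler polygons starting at $x(T)$, and let their step tend to zero. We obtain
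\[
\|x(t)-x^*\|_*\le e^{-c_1\alpha(t-T)}\|x(T)-x^*\|_*\qquad\forall t\ge T .
\]
The trajectory is bounded by $C$ on $[0,T]$, so (i) follows.
\end{proof}

%=====================================================================
\section{Examples}\label{Sec:7}

In all three examples, $m=n$.

\begin{example}\label{E:1}
Let $\xi(t)=t$ and $K(h)=h+b+\R^n_+$. Suppose that $b_i=1/\sqrt n$ for a fixed fraction $a\in(0,1]$ of the indices, and $b_i=-1/\sqrt n$ for the others. Thus $a$ is the fraction of the constraints that are violated at the origin. With a standard normal variable $g$,
\[
\beta_c^2=\inf_{t>0}\big\{a\,\E(g+t)_+^2+(1-a)\,\E(g-t)_+^2\big\}.
\]
For $a=1$ this gives $\beta_c=1/\sqrt2$. The expression in braces is at most $a(1+t^2)+e^{-t^2/2}/2$, and the choice $t^2=2\log(1/a)$ gives
\[
\beta_c^2\le a\big(3/2+2\log(1/a)\big).
\]
On the other hand, the least Lipschitz constant $\kappa$ in \eqref{small} is the norm of the matrix $H$, as one sees by taking all coordinates of $z$ very negative. This norm tends to $2$. So \eqref{small} asks for $\beta$ of size at least about $2$, whatever $a$ is, whereas the threshold in Theorem \ref{T:exact} tends to zero with $a$.
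\end{example}

\begin{example}
Let $\xi(t)=1+t^2$ and $K(h)=h+\R^n_+$. The constraints depend quadratically on the state, so there is no finite $\kappa$. We have $R(r)^2=(1+r^4)/2$, and hence $\beta_c=1$. For fixed $\alpha\ge\beta>1$, the network with $\lambda\equiv1$, started at the origin, converges with high probability to an exact solution. Here $r_*^2=\beta^2-\sqrt{\beta^4-1}$. For fixed $\beta<1$, every black-box algorithm needs a number of queries at least proportional to $n$.
\end{example}

\begin{example}
Let $n$ be even and $\xi(t)=t$. Define $g(s):=s^2$ for $|s|\le1$ and $g(s):=2|s|-1$ otherwise, and put
\[
\Gamma:=\{(s,t):t\ge1+g(s)\},\qquad\Omega:=n^{-1/2}\,\Gamma^{n/2},\qquad K(h):=\Omega\cap(h+\Omega).
\]
Then (A1) holds and $R(0)=1/\sqrt2$. If a planar block of $h$ changes by $(a,b)$, feasibility is restored by raising the second coordinate of that block by $2|a|+|b|$. So (A2) holds with $\ell=\sqrt5$, and $\beta_c\le\sqrt5$.

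For $0<a\le1$, the sets $\Gamma\cap((a,a^2)+\Gamma)$ and $\Gamma\cap((a,-a^2)+\Gamma)$ have the unique lowest points $(a,1+a^2)$ and $(0,1)$, respectively. These points are the limits of the projections of $(0,-t)$ as $t\to\infty$. They are at least $a$ apart, while the two shifts differ by $2a^2$. Since the matrix $H$ is almost surely invertible, $\Phi$ violates the Lipschitz condition in \eqref{small} for every finite $\kappa$. Theorems \ref{T:lower}, \ref{T:conv} and \ref{T:div} nevertheless apply.
\end{example}

%=====================================================================
\section{Conclusion}\label{Sec:8}

For the isotropic Gaussian model \eqref{model} under (A1)--(A3), the number \eqref{betac} takes the place of the smallness condition \eqref{small}. Above it, the discretized Dey--Reich network finds approximate solutions in a number of steps that does not depend on the dimension. Below it, no black-box algorithm does so with $o(n)$ queries. The convexity of the graph of $K$ is what makes these two thresholds coincide.

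\begin{remark}
Our results concern an initial point chosen independently of $H$. They assert neither uniqueness of the solution nor global stability, and they do not cover the critical case $\beta=\beta_c$ or a general strongly monotone $f$. We have proved convergence to an exact solution only for moving boxes. We do not know whether Theorem \ref{T:exact}(ii) holds for every $K$ satisfying (A1)--(A3).
\end{remark}

\end{document}
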